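# Universal Mirror-Prox Without Knowing the Mirror Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal variants of mirror-prox (MP) adapt to the constants of a variational inequality (VI). The user must still supply a mirror map relative to which the operator is smooth or bounded. We determine what it costs not to know this map. Babanezhad and Lacoste-Julien set the step-size of MP from the Bregman divergence between iterates. A divergence is linear in the function that generates it, so their rule can be applied separately to each member of a dictionary of $N$ convex functions. We show that the resulting algorithm competes with every nonnegative combination of the dictionary, with only a logarithmic dependence on $N$. We prove that its rate is optimal among deterministic methods, up to a constant for bounded operators and up to a factor $\log T$ for smooth ones. On the cube, a single algorithm thereby matches MP tuned with any separable mirror map of finite Bregman diameter, up to logarithmic factors.

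## 1 Introduction

Convex minimization, saddle point problems and monotone games are all instances of the VI problem. Given a convex set $\mathcal X$ and a monotone operator $F$, one looks for $x^*\in\mathcal X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X .$$

The MP algorithm (Nemirovski, 2004) solves this problem by proximal steps in the geometry of a mirror map $h$. No Lipschitz condition is needed: it suffices that $F$ be smooth or bounded *relative to* $h$ (Bauschke et al., 2017; Lu et al., 2018; Lu, 2019; Antonakopoulos et al., 2019). Absorb the problem constant into $h$, and let $\Theta(h)$ be the Bregman diameter of $\mathcal X$. After $T$ iterations the error is $\mathcal O(\Theta(h)/T)$ in the smooth case and $\mathcal O(\sqrt{\Theta(h)/T})$ in the bounded case.

These rates are available only to a user who has found $h$, which usually means studying a formula for the objective. Universal methods learn one scalar multiple of $h$ and take its shape as given. Can the shape be learned too, from the operator values alone, at almost no cost in oracle calls? Positive answers are known for quadratic maps and for finite lists of norms. To our knowledge the question is open for general mirror maps.

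Our starting point is the step-size of Babanezhad and Lacoste-Julien (2020), which measures the movement of the iterates by a divergence and not by a norm. The divergence of a sum is the sum of the divergences. It also makes sense for summands, such as a smoothed hinge, that are flat on most of the domain and define no norm. Each summand can therefore be given its own step-size.

We make the following contributions.

- We give a universal MP over a dictionary of $N$ convex functions. It uses two oracle calls per iteration, whatever the value of $N$. For an unknown convex combination of the dictionary, its error is $\mathcal O(\log N/T)$ in the smooth setting and $\mathcal O(\sqrt{\log(NT)/T})$ in the bounded and stochastic settings.
- We prove lower bounds of $\Omega(\log N/(T\log T))$ and $\Omega(\sqrt{\log N/T})$ for deterministic algorithms that know the whole dictionary.
- We show that a polynomial-size dictionary captures all separable mirror maps of finite diameter on the cube, including nonsmooth ones.
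- As an application, we minimize a sum of bounded-arity submodular functions on $d$ elements to accuracy $\varepsilon$ with $\tilde{\mathcal O}(d/\varepsilon)$ value queries, without access to the summands. The general bound of Axelrod et al. (2020) gives $\tilde{\mathcal O}(d/\varepsilon^2)$.

**Related Work.** Bach and Levy (2019) made MP universal through a step-size built from the norms of its updates. Babanezhad and Lacoste-Julien (2020) replaced the norms by divergences. Other adaptive methods for relatively smooth or continuous problems are due to Antonakopoulos and Mertikopoulos (2021) and Stonyakin et al. (2021). All of them fix the mirror map. Running one of them with the sum of the dictionary can lose a factor $N$ in oracle calls. Running one copy per member loses the same factor and misses the combinations.

Quadratic mirror maps are learned by AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010). The closest work to ours is that of Ene et al. (2021) and Ene and Nguyen (2022), who set per-coordinate step-sizes from the movement of the iterates. For the dictionary $\{x_j^2\}$ our rule is essentially theirs, and we follow their way of treating each weight separately. Kunstner et al. (2023) and Gao et al. (2025) learn preconditioners under strong convexity, which we do not assume.

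Aggregation of online learners adapts to a list of norms (Foster et al., 2017; Cutkosky, 2019). It gives each learner a gradient taken at a point other than its own iterate, and a relative assumption does not control such a gradient. Srebro et al. (2011) construct a good mirror map for a problem class that is known in advance.

Three further ideas are borrowed. Halving the second step of MP comes from Sherman (2017) and Jambulapati and Tian (2023). The factor $\log N$ arises as in online covering (Buchbinder and Naor, 2009). Our lower bounds use resisting oracles (Nemirovsky and Yudin, 1983) with local smoothing (Guzmán and Nemirovski, 2015). For a single given map, Dragomir et al. (2022) showed that Bregman methods cannot improve on $1/T$.

## 2 Background

This section fixes the notation and defines the cost of a mirror map.

### 2.1 Preliminaries

The set $\mathcal X\subset\mathbb R^d$ is compact and convex. A *mirror map* is any convex function on an open convex neighbourhood of $\mathcal X$. It need not be strongly convex.

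**Bregman Divergence.** With $h'(y;v)$ denoting the directional derivative, let
$$\mathcal D_h(x,y)=h(x)-h(y)+h'(y;y-x),\qquad \Theta(h)=\sup_{x,y\in\mathcal X}\mathcal D_h(x,y).$$
For differentiable $h$ this is the usual divergence. In general it is the largest value of $h(x)-h(y)-\langle g,x-y\rangle$ over $g\in\partial h(y)$. It is nonnegative, additive in $h$ and positively homogeneous in $h$. In particular, $\mathcal D_f\le\mathcal D_h$ whenever $f$ and $h-f$ are convex.

**Dictionary.** The algorithm knows continuously differentiable mirror maps $R_1,\dots,R_N$, called *atoms*. For $w\in\mathbb R_+^N$ we write $R_w=\sum_jw_jR_j$ and $\mathcal D_w=\mathcal D_{R_w}$. The atoms are scaled as follows.

**(A1)** $\Theta(R_j)\le1$ for every $j$.

**Definition 2.1.** For a horizon $T$, a mirror map $h$ has *cost at most* $\Lambda$ if some $\lambda\in\mathbb R^N_+$ with $\|\lambda\|_1\le\Lambda$ satisfies
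$$\mathcal D_h\le\mathcal D_\lambda+\Lambda/T\quad\text{on }\mathcal X\times\mathcal X .$$

Thus $R_\lambda$ has cost at most $\|\lambda\|_1$, which also bounds its diameter. Bounds on the cost add under sums and scale under positive multiples.

### 2.2 VI Framework and Gap Function

Let $\Delta(x,u)$ be convex in $x$ with $\Delta(x,u)\le\langle F(x),x-u\rangle$, and put $\mathrm{Gap}(x)=\sup_{u\in\mathcal X}\Delta(x,u)$. For a monotone operator one can take $\Delta(x,u)=\langle F(u),x-u\rangle$. If $F$ selects subgradients of a convex $f$, one can take $\Delta(x,u)=f(x)-f(u)$.

For points $x_t$ and vectors $g_t$, define
$$\mathrm{Regret}(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad \bar x_T=\frac1T\sum_{t=1}^Tx_t .$$
When $g_t=F(x_t)$, convexity gives $\Delta(\bar x_T,u)\le\mathrm{Regret}(u)/T$.

## 3 Universal MP over a Dictionary

The algorithm keeps one weight per atom. The movement at iteration $t$, as seen by a mirror map $h$, is
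$$S_t(h)=\mathcal D_h(x_t,y_{t-1})+\mathcal D_h(y_t,x_t)+\mathcal D_h(y_t,y_{t-1}).$$

**Algorithm 1.** Choose $y_0\in\mathcal X$ and $G_0>0$, and set $w_{1,j}=G_0/N$. For $t=1,\dots,T$:
$$
\begin{aligned}
&m_t=F(y_{t-1}), &&x_t\in\arg\min_{x\in\mathcal X}\ \langle m_t,x\rangle+\mathcal D_{w_t}(x,y_{t-1}),\\
&g_t=F(x_t), &&y_t\in\arg\min_{x\in\mathcal X}\ \tfrac12\langle g_t,x\rangle+\mathcal D_{w_t}(x,y_{t-1}),\\
& &&w_{t+1,j}=w_{t,j}\sqrt{1+S_t(R_j)/3}\quad\text{for all }j .
\end{aligned}
$$
Output $\bar x_T$.

In terms of $\eta_{t,j}=1/w_{t,j}$, the last line reads
$$\eta_{t,j}=\frac1{\sqrt{(G_0/N)^2+\sum_{i<t}Z_{i,j}^2}},\qquad Z_{t,j}^2=\frac{S_t(R_j)}{3\eta_{t,j}^2}.$$
This is the rule of Babanezhad and Lacoste-Julien (2020), with one more divergence, applied to every atom.

Throughout the paper we write
$$e_t=\langle g_t-m_t,x_t-y_t\rangle,\qquad L(\Lambda)=1+\log N+\log(1+\Lambda/G_0).$$

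**Theorem 3.1.** Assume **(A1)**, and run Algorithm 1 with arbitrary vectors $m_t,g_t$. For every $h$ of cost at most $\Lambda$ and every $u\in\mathcal X$,
$$\mathrm{Regret}(u)\le6G_0+12\Lambda L(\Lambda)+\sum_{t=1}^T\big(e_t-S_t(h)\big).$$

The proof is in Appendix A. The negative terms $-S_t(h)$ are those that MP would earn by using $h$. Algorithm 1 earns them for all $h$ at once, so $h$ may be chosen in the analysis.

## 4 Bregman Smoothness

We use the three-point condition of Cohen et al. (2021).

**(B1)** $\langle F(x)-F(y),x-z\rangle\le\mathcal D_h(x,y)+\mathcal D_h(z,x)$ for all $x,y,z\in\mathcal X$.

An operator that is $L_\beta$-Bregman smooth for $R$, in the sense of Babanezhad and Lacoste-Julien (2020), satisfies **(B1)** with $h=L_\beta R$ by Young's inequality. The condition also holds for any subgradient selection of a convex $f$ such that $h-f$ is convex (Lemma E.2).

**Theorem 4.1.** Assume **(A1)**, and **(B1)** for an unknown $h$ of cost at most $\Lambda$. Then
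$$\mathrm{Gap}(\bar x_T)\le\frac{6G_0+12\Lambda L(\Lambda)}T .$$

In our lower bounds, an algorithm knows $\mathcal X$ and the dictionary and has unlimited computation. It makes $T$ queries in $\mathcal X$, receives $f(x)$ and a subgradient at each, and outputs $\hat x\in\mathcal X$. The letter $c$ denotes a positive absolute constant.

**Theorem 4.2.** Let $(32T^2)^3\le N\le9^T$. There are a domain and a dictionary of size $N$ satisfying **(A1)** with the following property. For every deterministic algorithm, some convex combination $f$ of the atoms has
$$f(\hat x)-\min_{\mathcal X}f\ge c\,\frac{\log N}{T\log T}.$$

Here **(B1)** holds with $h=f$ and $\Lambda=1$. So Theorem 4.1 is optimal up to a factor $\log T$.

When $h$ is known, MP also guarantees $f(\bar x_T)-f(u)\le\mathcal D_h(u,y_0)/T$. This refinement is impossible when $h$ is unknown, even for quadratic atoms.

**Theorem 4.3.** Let $\mathcal X=[0,1]^d$ with $d\ge2(T+1)$. For every deterministic algorithm there are a convex $f$, a map $h(x)=\sum_j\lambda_jx_j^2$ with $h-f$ convex, and a point $u\in\mathcal X$ such that $\mathcal D_h(u,0)=0$ and $f(\hat x)-f(u)\ge3/8$.

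**Steep Atoms.** A truncated barrier has a small range but a large Bregman diameter. For such atoms we use a different scaling.

**(A2)** $0\le R_j\le1$ on $\mathcal X$ for every $j$.

**Theorem 4.4.** Assume **(A2)**, and **(B1)** for $h=R_\lambda$ with unknown $\lambda\ge0$ and $\|\lambda\|_1\le\Lambda$. A backtracking variant of the method makes $2T+\mathcal O(NL(\Lambda))$ oracle calls and returns a point with gap at most $(2G_0+4\Lambda L(\Lambda))/T$.

For example, suppose the $N$ slacks $s_j$ of a polytope are restricted to $[\gamma,1]$. The atoms $\log(1/s_j)/\log(1/\gamma)$ then cover all weighted logarithmic barriers. The upper bounds of this section are proved in Appendix B and the lower bounds in Appendix C.

## 5 Bregman Boundedness

We state the boundedness condition without a norm.

**(C1)** $|\langle F(x),z-x\rangle|\le\sqrt{\mathcal D_h(z,x)}$ for all $x,z\in\mathcal X$.

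Lu (2019) and Babanezhad and Lacoste-Julien (2020) assume a bound of the form $\|F(x)\|_*\|z-x\|\le a\sqrt{\mathcal D_R(z,x)}$. This implies **(C1)** with $h=a^2R$. Algorithm 1 needs no change for this setting.

**Theorem 5.1.** Assume **(A1)**, and **(C1)** for an unknown $h$ of cost at most $M^2$. Then
$$\mathrm{Gap}(\bar x_T)\le\frac{6G_0}T+6M\sqrt{\frac{L(M\sqrt T)}T}.$$

**Theorem 5.2.** Let $T\ge2$ and $4T^2\le N\le9^T$. There are a domain and a dictionary of size $N$ satisfying **(A1)** with the following property. For every deterministic algorithm, there is a convex $f$ whose subgradient oracle satisfies **(C1)** for a convex combination $h$ of the atoms, and
$$f(\hat x)-\min_{\mathcal X}f\ge c\sqrt{\frac{\log N}T}.$$

The proofs are in Appendices B and C. With $G_0=M=1$, the two bounds agree up to a constant over this range of $N$. A known map gives the rate $1/\sqrt T$, so not knowing it multiplies the worst-case number of oracle calls by a factor of order exactly $\log N$.

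## 6 Stochastic Monotone Operator

Now each query at $x$ returns a random vector $\tilde F(x)$. The smooth part and the noise may be governed by two different unknown maps.

**(D1)** Given the past, $\tilde F(x)$ has mean $F(x)$.

**(D2)** $\tilde F(x)=F_1(x)+\xi$, where $F_1$ satisfies **(B1)** with a map $h_1$, and
$$|\langle\xi,z-x\rangle|\le\sigma\sqrt{\mathcal D_{h_2}(z,x)}\quad\text{for all }z\in\mathcal X,$$
for a random $\sigma\ge0$ with $\mathbb E\sigma^2\le1$.

**Theorem 6.1.** Assume **(A1)** and **(D1–2)**, with $h_1$ and $h_2$ of cost at most $\Lambda$ and $M^2$. Let $L=L(\Lambda+M\sqrt T)$. Then Algorithm 1, run with $\tilde F$, satisfies
$$\sup_{u\in\mathcal X}\mathbb E\,\Delta(\bar x_T,u)\le\frac{6G_0+12\Lambda L}T+6M\sqrt{\frac LT}.$$

The proof is in Appendix B. The supremum is outside the expectation. For minimization, the left side is $\mathbb Ef(\bar x_T)-\min f$.

## 7 All Separable Mirror Maps

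A finite dictionary can capture an infinite-dimensional family of maps. A *kernel* is a convex Lipschitz function $\phi$ on $[0,1]$, extended affinely with its end slopes. Let $|\phi|$ be the total increase of its slope.

Fix affine maps $A_i:\mathcal X\to[0,1]^{n_i}$ for $i=1,\dots,k$. Fix numbers $\rho_i\ge1$ such that $\|A_ix-A_iy\|_1\le\rho_i$ on $\mathcal X$. We consider the maps
$$h(x)=\sum_{i=1}^k\sum_{b=1}^{n_i}\phi_i\big((A_ix)_b\big).\tag{7.1}$$

**Theorem 7.1.** There is an explicit dictionary of size $kT\max_in_i$, satisfying **(A1)** and independent of the kernels, in which every map (7.1) has cost at most $3\sum_i\rho_i|\phi_i|$.

**Corollary 7.2.** Let $\mathcal X\subset\mathbb R^d$ be a product of unit intervals and probability simplices. In one dictionary of size at most $d^2T$, every separable $h$ with one kernel per factor has cost at most $6\Theta(h)$. Hence Theorems 4.1 and 5.1 hold for all such $h$ simultaneously, with $\Lambda=6\Theta(h)$ and $M^2=6\Theta(h)$ respectively.

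These are the tuned rates $\Theta(h)/T$ and $\sqrt{\Theta(h)/T}$, up to a logarithm. On the cube, each coordinate may have its own unknown kernel, with kinks at unknown places. The proximal steps there split into one-dimensional piecewise quadratic problems, and an iteration takes $\mathcal O(dT)$ operations. On the simplex, the family includes the squared Euclidean norm and the shifted entropy with kernel $(s+1/d)\log(s+1/d)$.

Taking the $A_i$ to be coordinate differences lets the algorithm learn a weighted graph.

**Corollary 7.3.** Fix $r\ge2$. Let $\Phi:2^{[d]}\to[-1,1]$ be a sum of unknown submodular functions, each depending on at most $r$ elements. For $0<\varepsilon\le1/2$, a deterministic algorithm finds a set $E$ with $\Phi(E)\le\min\Phi+\varepsilon$ in $\mathcal O_r(\varepsilon^{-1}\log(d/\varepsilon))$ rounds of $d+1$ value queries to $\Phi$.

This covers directed graph cuts and cuts in hypergraphs of bounded rank. Smoothing methods also reach a $1/\varepsilon$ rate for decomposable functions (Stobbe and Krause, 2010), but they need the decomposition. The results of this section are proved in Appendix D.

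## 8 Conclusion

A step-size based on Bregman divergences can learn the mirror map itself, at a price logarithmic in the size of the dictionary. Several questions remain. Our cost adds up the diameters of the atoms. This matches the diameter of the combined map in Corollary 7.2, but can exceed it for other domains and dictionaries. The smooth lower bound leaves a factor $\log T$, and our lower bounds concern deterministic algorithms. We also do not know whether the additive term for steep atoms is necessary.

## Appendix A. Universal MP over a Dictionary

**Proof of Theorem 3.1.** Lemma E.1, applied to the two proximal steps, gives
$$\langle m_t,x_t-y_t\rangle\le\mathcal D_{w_t}(y_t,y_{t-1})-\mathcal D_{w_t}(y_t,x_t)-\mathcal D_{w_t}(x_t,y_{t-1}),$$
$$\langle g_t,y_t-u\rangle\le2\big[\mathcal D_{w_t}(u,y_{t-1})-\mathcal D_{w_t}(u,y_t)-\mathcal D_{w_t}(y_t,y_{t-1})\big].$$
Summing these and adding $e_t$ to both sides, we get
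$$\langle g_t,x_t-u\rangle\le2\big[\mathcal D_{w_t}(u,y_{t-1})-\mathcal D_{w_t}(u,y_t)\big]+e_t-\sum_jw_{t,j}S_t(R_j).$$

Let $W_t=\|w_t\|_1$. The weights are nondecreasing, so linearity and **(A1)** give
$$\sum_{t=1}^T\big[\mathcal D_{w_t}(u,y_{t-1})-\mathcal D_{w_t}(u,y_t)\big]\le\mathcal D_{w_1}(u,y_0)+\sum_{t=2}^T\mathcal D_{w_t-w_{t-1}}(u,y_{t-1})\le W_{T+1}.$$

By **(A1)**, $b=S_t(R_j)/3$ lies in $[0,1]$. On this interval $\sqrt{1+b}\le1+b/2$ and $\log(1+b)\ge b\log2$. Since $(\log 2)/6\ge1/9$, the weight update satisfies
$$w_{t,j}S_t(R_j)\ge6(w_{t+1,j}-w_{t,j}),\qquad S_t(R_j)\le9\log\frac{w_{t+1,j}}{w_{t,j}}.$$
The first inequality yields
$$\mathrm{Regret}(u)\le\sum_te_t+6G_0-4W_{T+1}.$$
The second, together with Definition 2.1, yields
$$\sum_tS_t(h)\le3\Lambda+9\sum_j\lambda_j\log\frac{Nw_{T+1,j}}{G_0}.$$
Therefore
$$\mathrm{Regret}(u)-\sum_t\big(e_t-S_t(h)\big)\le6G_0+3\Lambda+\sum_j\Big(9\lambda_j\log\frac{Nw_{T+1,j}}{G_0}-4w_{T+1,j}\Big).$$
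A summand with $\lambda_j=0$ is negative. For $\lambda_j>0$, its maximum over $w_{T+1,j}>0$ is
$$9\lambda_j\log\frac{9N\lambda_j}{4eG_0}\le9\lambda_jL(\Lambda).$$
Summing over $j$ and using $L(\Lambda)\ge1$ finishes the proof. ∎

## Appendix B. Convergence for Smooth, Bounded and Stochastic Operators

### B.1 Smooth Setting

**Proof of Theorem 4.1.** Condition **(B1)** at $(x,y,z)=(x_t,y_{t-1},y_t)$ gives $e_t\le S_t(h)$. Apply Theorem 3.1 and divide by $T$. ∎

### B.2 Bounded and Stochastic Settings

**Proof of Theorem 6.1.** By continuity of the bound we may assume $M>0$. Write $g_t=F_1(x_t)+\xi_t$ and $m_t=F_1(y_{t-1})+\xi'_t$, with factors $\sigma_t$ and $\sigma'_t$ in **(D2)**. The contribution of $F_1$ to $e_t$ is at most $S_t(h_1)$. The rest of $e_t$ equals
$$-\langle\xi_t,y_t-x_t\rangle-\langle\xi'_t,x_t-y_{t-1}\rangle+\langle\xi'_t,y_t-y_{t-1}\rangle .$$
We bound each term by **(D2)** and use $\sigma\sqrt a\le sa+\sigma^2/(4s)$. For any $s>0$ this gives
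$$e_t\le S_t(h_1+sh_2)+\frac{\sigma_t^2+2\sigma_t'^2}{4s}.$$

Take $s=\frac1{4M}\sqrt{T/L}$. The map $h_1+sh_2$ has cost at most $\Lambda+sM^2\le\Lambda+M\sqrt T$. Theorem 3.1 gives
$$\mathbb E\,\mathrm{Regret}(u)\le6G_0+12(\Lambda+sM^2)L+\frac{3T}{4s}=6G_0+12\Lambda L+6M\sqrt{TL}.$$
The point $x_t$ is fixed before $g_t$ is drawn. So for each fixed $u$, **(D1)** gives $T\,\mathbb E\Delta(\bar x_T,u)\le\mathbb E\,\mathrm{Regret}(u)$. ∎

**Proof of Theorem 5.1.** This is the deterministic case of Theorem 6.1, with $F_1=0$, $h_1=0$, $h_2=h$, $\xi=F(x)$ and $\sigma=1$. ∎

### B.3 Steep Atoms

**Proof of Theorem 4.4.** We use dual extrapolation (Nesterov, 2007). Start from $s=0\in\mathbb R^d$ and $w_j=G_0/N$. A trial makes two oracle calls and computes the following minimizers over $\mathcal X$:
$$
\begin{aligned}
y&\in\arg\min\ \langle s,\cdot\rangle+R_w,\\
x&\in\arg\min\ \langle F(y),\cdot\rangle+\mathcal D_w(\cdot,y),\\
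z&\in\arg\min\ \langle s+F(x),\cdot\rangle+R_w .
\end{aligned}
$$
Put $\delta_j=\mathcal D_{R_j}(x,y)+\mathcal D_{R_j}(z,x)$.

- If $\langle F(x)-F(y),x-z\rangle\le\langle w,\delta\rangle$, accept $x$ and add $F(x)$ to $s$.
- Otherwise reject it, and multiply each $w_j$ by $1+\delta_j/\|\delta\|_\infty$.

Stop after $T$ acceptances and return the average of the accepted points.

*Rejections.* At a rejection, **(B1)** gives $\langle w,\delta\rangle<\langle\lambda,\delta\rangle$, so $\delta\neq0$. The total weight $W=\|w\|_1$ grows by
$$\frac{\langle w,\delta\rangle}{\|\delta\|_\infty}\le\frac{\langle\lambda,\delta\rangle}{\|\delta\|_\infty}\le\sum_j\lambda_j\log_2\Big(1+\frac{\delta_j}{\|\delta\|_\infty}\Big).$$
Summing over rejections shows that $W\le G_0+\Lambda\log_2(NW/G_0)$ at all times. The maximum of $\Lambda\log_2(NW/G_0)-W/2$ over $W>0$ is at most $2\Lambda L(\Lambda)$. Hence $W\le2G_0+4\Lambda L(\Lambda)$. Every rejection doubles some weight, so there are at most $N\log_2(NW/G_0)=\mathcal O(NL(\Lambda))$ rejections.

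*Regret.* Let $\Psi(s,w)=\min_{\mathcal X}(\langle s,\cdot\rangle+R_w)$. By **(A2)**, it starts nonnegative and does not decrease at a rejection. At an acceptance, we use in turn the optimality of $y$, Lemma E.1 and the acceptance test:
$$
\begin{aligned}
\Psi(s+F(x),w)-\Psi(s,w)&\ge\mathcal D_w(z,y)+\langle F(x),z\rangle\\
&\ge\langle F(y),x-z\rangle+\langle w,\delta\rangle+\langle F(x),z\rangle\\
&\ge\langle F(x),x\rangle .
\end{aligned}
$$
At the end, $\Psi(s,w)\le\langle s,u\rangle+W$ for all $u\in\mathcal X$. So the regret of the accepted points is at most $W$. ∎

## Appendix C. Lower Bounds

We treat the output $\hat x$ as query number $T+1$. The smoothed maximum $\mathrm{smax}_\gamma$ is defined in Lemma E.3. For an integer $1\le n\le T$, put $K=\lceil(T+1)/n\rceil$, so that $T+1\le Kn\le2T$. A dictionary with fewer than $N$ atoms is padded by repetition.

### C.1 Smooth Setting

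**Proof of Theorem 4.2.** Let $n=\lfloor\log N/(3\log(32T^2))\rfloor$, which lies in $[1,T]$. Put $P=Kn$, $\gamma=1/(8P)$ and $q=8P^2$. The domain is a product of $P$ simplices, each on $q$ symbols.

For a word $\omega\in[q]^P$, let $p_i(x)$ be the mass that the $i$-th factor of $x$ gives to $\omega_i$, and let $p_0=1$. For $k=1,\dots,K$ define
$$f_k=\mathrm{smax}_\gamma\Big(0,\ \big(p_{(k-1)n}-p_{(k-1)n+l}-2l\gamma\big)_{l=1}^n\Big).$$
We call $(k-1)n+l$ the index of the corresponding argument.

The atoms are the functions $f_k/4$, over all $k$ and $\omega$. They satisfy **(A1)** by Lemma E.3. Each $f_k$ involves at most $n+1$ symbols of $\omega$. So the number of atoms is at most $Kq^{n+1}\le q^{3n}\le N$. The objective is $f=\frac1{4K}\sum_kf_k$.

*The adversary.* Repeat $\hat x$ so that there are $P$ queries. On receiving query $t$, choose a symbol $\omega_t$ that has mass at most $\gamma$ in factor $t$ of each of the first $t$ queries. Fewer than $P/\gamma=q$ symbols are excluded, so this is possible. For the final word, query $t$ then has $p_i\le\gamma$ for all $i\ge t$.

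Consider an argument of index $i>t$, evaluated at query $t$. If it belongs to the same $f_k$ as index $t$, it lies at least $\gamma$ below the argument of index $t$. If it belongs to a later $f_k$, then $(k-1)n\ge t$ and the argument is at most $-\gamma$. In both cases Lemma E.3 lets us delete it. Hence the answer to query $t$ depends only on $\omega_1,\dots,\omega_t$, and the adversary is consistent.

*The error.* Keep only the argument $l=n$ in each $f_k$. The sum telescopes:
$$\sum_kf_k(\hat x)\ge1-p_P(\hat x)-2P\gamma\ge1-3P\gamma .$$
At the point where all $p_i=1$, we have $\sum_kf_k\le P\gamma$. The difference is at least $1/2$. So the error in $f$ is at least $1/(8K)\ge n/(16T)$. ∎

**Proof of Theorem 4.3.** Let $\gamma=1/(8(T+1))$, and let $i_t$ index a largest coordinate of query $t$. Take
$$f(x)=-\frac1d\sum_ix_i+\mathrm{smax}_\gamma\big((x_{i_t}-t\gamma)_{t=1}^{T+1}\big).$$
At query $t$, every later argument lies at least $\gamma$ below argument $t$. So the answer depends only on $i_1,\dots,i_t$. A largest coordinate is at least the mean, which gives $f(\hat x)\ge-1/8$.

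Let $u$ be $0$ on $B=\{i_1,\dots,i_{T+1}\}$ and $1$ elsewhere. Then $f(u)\le-1/2$. The nonlinear part of $f$ has a Lipschitz gradient and involves only the coordinates in $B$. Thus $h-f$ is convex for $h=\beta\sum_{i\in B}x_i^2$ with $\beta$ large enough, and $\mathcal D_h(u,0)=0$. ∎

### C.2 Bounded Setting

**Proof of Theorem 5.2.** Let $n=\lfloor\frac12\log_3N\rfloor$, which lies in $[1,T]$, and let $\gamma=1/(2n)$. The domain is a product of $K$ simplices, each on the words $\{1,2,3\}^n$.

For $v$ in one factor, let $v[\tau]$ be the mass of the words with prefix $\tau$. For a word $\omega$, define
$$a_i(v)=v[\omega_{<i}]-2v[\omega_{\le i}]\in[-1,1],\qquad f_\omega=\mathrm{smax}_\gamma\big((a_i-i\gamma)_{i=1}^n\big).$$
Then $-2\le f_\omega\le1$, and $f_\omega\le-1$ at the point mass on $\omega$.

Each factor $k$ receives its own word, and we write $f_k$ for the resulting function. Let $f=\max_kf_k$, so that $\min f\le-1$. The oracle $F$ returns the gradient of a maximizing $f_k$.

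*The dictionary.* The atoms are $(f_k+4)^2/44$, over all factors and words. There are $K3^n\le2T\sqrt N\le N$ of them. Put $\delta=f_k(z)-f_k(x)$ and $D=\mathcal D_{f_k}(z,x)$. Lemma E.3 gives $|\delta|\le2$ and $D\le4$. Hence
$$\mathcal D_{(f_k+4)^2}(z,x)=\delta^2+2(f_k(x)+4)D\in[\delta^2+4D,\ 44],$$
which proves **(A1)**. Moreover,
$$\langle\nabla f_k(x),z-x\rangle^2=(\delta-D)^2\le2\delta^2+8D\le2\,\mathcal D_{(f_k+4)^2}(z,x).$$
So $F/\sqrt{88K}$ satisfies **(C1)**, with $h$ the average of the $K$ atoms in use.

*One factor.* Fix a query $v$ and a prefix $\tau$ of length $i-1<n$. Let $b$ be a letter minimizing $v[\tau b]$, and put $a^*=v[\tau]-2v[\tau b]$. Because there are three letters, $v[\tau b']\le a^*$ for every letter $b'$. In particular $a^*\ge0$.

For any completion $\omega$ of $\tau$, we have $a_i\le a^*$. For $j>i$ we also have $a_j\le v[\omega_{\le i}]\le a^*$.

If $\omega_i=b$, then $a_i=a^*$, and all later arguments can be deleted by Lemma E.3. The value and gradient of $f_\omega$ at $v$ are then determined by $\tau b$. Call this value $U$, and note that $U\ge a^*-n\gamma\ge-1/2$. Every other completion of $\tau$ has $f_\omega(v)\le U$. To see this, raise $a_i$ to $a^*$ and delete the later arguments.

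*The adversary.* It keeps a prefix for each factor and answers a repeated query as before. At a new query, it picks the unfinished factor with the largest $U$ and appends the letter $b$. It answers with the largest function among this factor and the finished ones. No completion of another factor can exceed that value, so the answers remain valid.

Since $Kn\ge T+1$, an unfinished factor exists at every query. Thus $f(\hat x)\ge-1/2$. For the objective $f/\sqrt{88K}$, the error is at least
$$\frac1{2\sqrt{88K}}\ge\frac12\sqrt{\frac n{176\,T}}.\qquad∎$$

## Appendix D. Separable Mirror Maps

**Proof of Theorem 7.1.** Let $Q=T\max_in_i$. For $l=1,\dots,Q$, let $\psi_l$ be a $C^1$ function on $\mathbb R$ whose second derivative is $Q/3$ on $[(l-2)/Q,(l+1)/Q]$ and zero elsewhere. The atoms are
$$R_{i,l}(x)=\frac1{\rho_i}\sum_{b=1}^{n_i}\psi_l\big((A_ix)_b\big).$$
The slope of $\psi_l$ increases by $1$ in total. So $\mathcal D_{\psi_l}(s,t)\le|s-t|$, and **(A1)** holds.

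A kernel $\phi$ is an affine function plus $\int(s-a)_+\,\nu(da)$, where $\nu$ is a measure on $(0,1)$ of mass $|\phi|$. With $I$ the closed interval between $s$ and $t$,
$$\mathcal D_\phi(s,t)=\int_I|s-a|\,\nu(da).\tag{D.1}$$
The same formula holds for $\psi_l$ with the measure $\psi_l''(a)\,da$.

We claim that for $a\in[(l-1)/Q,\,l/Q)$,
$$\mathbf 1_{\{a\in I\}}\,|s-a|\le3\,\mathcal D_{\psi_l}(s,t)+1/Q .$$
This is clear unless $a\in I$ and $|s-a|>1/Q$. In that case, the interval of length $1/Q$ from $a$ towards $s$ lies both in $I$ and in the support of $\psi_l''$. Integrating over it gives $\mathcal D_{\psi_l}(s,t)\ge\frac13\big(|s-a|-\frac1{2Q}\big)$, which proves the claim.

Integrate the claim against the measure $\nu_i$ of $\phi_i$, and sum over $i$ and $b$. With $\lambda_{i,l}=3\rho_i\,\nu_i\big([(l-1)/Q,\,l/Q)\big)$, we obtain
$$\mathcal D_h\le\mathcal D_\lambda+\sum_i\frac{n_i|\phi_i|}Q\le\mathcal D_\lambda+\frac{\|\lambda\|_1}T,\qquad\|\lambda\|_1=3\sum_i\rho_i|\phi_i|.\qquad∎$$

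**Proof of Corollary 7.2.** Let $A_i$ be the projection on the $i$-th factor. By (D.1), $\mathcal D_\phi(1,0)+\mathcal D_\phi(0,1)=|\phi|$.

For an interval, $\rho_i=1$ and the diameter of the factor is at least $|\phi_i|/2$. For a simplex, $\rho_i=2$ and the divergence between two vertices is $|\phi_i|$. Diameters add over a product, so $\sum_i\rho_i|\phi_i|\le2\Theta(h)$. Apply Theorem 7.1. ∎

**Proof of Corollary 7.3.** We use the following properties of the Lovász extension $f$ of $\Phi$ (Lovász, 1983).

- It is linear in $\Phi$, and it is convex on $\mathbb R^d$ exactly when $\Phi$ is submodular.
- On $[0,1]^d$, $f(x)$ is an average of the values of $\Phi$ on the level sets of $x$, and $\min f=\min\Phi$.
- A subgradient is obtained from $d+1$ values of $\Phi$, which can be queried in one round.

For $i<j$ and a set $E$ containing neither, let
$$c_{ij}(E)=\Phi(E+i)+\Phi(E+j)-\Phi(E)-\Phi(E+i+j),\qquad c_{ij}=\max_Ec_{ij}(E).$$
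The function $c_{ij}(\cdot)$ is a sum of nonnegative functions, each depending on at most $r-2$ elements. Hence $c_{ij}\le2^{r-2}\,\mathbb E\,c_{ij}(E)$ for a uniformly random $E$.

Let $\pi(p)$ be the mean of $\Phi$ on a set that contains each element independently with probability $p$. This is a polynomial of degree at most $r$, bounded by $1$ on $[0,1]$, and
$$-\pi''(1/2)=2\sum_{i<j}\mathbb E\,c_{ij}(E).$$
Markov's inequality for polynomials of degree at most $r$ on $[0,1]$ states that $\|\pi'\|_\infty\le2r^2\|\pi\|_\infty$. Applying it twice gives $\sum_{i<j}c_{ij}\le2^{r-1}r^4$.

Let $h(x)=\frac12\sum_{i<j}c_{ij}|x_i-x_j|$. It is the Lovász extension of a cut function whose second difference in $(i,j)$ is $-c_{ij}$. So $h-f$ extends a submodular function and is convex. By Lemma E.2, **(B1)** holds.

The map $h$ has the form (7.1), with $A_{ij}x=(1+x_i-x_j)/2$, $\rho_{ij}=1$ and $\phi_{ij}(s)=c_{ij}|s-\frac12|$. By Theorem 7.1, its cost is at most $6\sum_{i<j}c_{ij}\le3\cdot2^rr^4$, in a dictionary of size at most $d^2T$ that does not depend on $\Phi$. Theorem 4.1 with $G_0=1$ gives
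$$f(\bar x_T)-\min f=\mathcal O_r\big(\log(dT)/T\big).$$
Take $T=\mathcal O_r(\varepsilon^{-1}\log(d/\varepsilon))$ and return the best level set of $\bar x_T$. ∎

## Appendix E. Auxiliary Lemmas

These facts are standard, and we include their short proofs.

**Lemma E.1.** Let $R$ be a differentiable mirror map, and let $x^+$ minimize $\langle g,\cdot\rangle+\mathcal D_R(\cdot,y)$ over $\mathcal X$. For all $u\in\mathcal X$,
$$\langle g,x^+-u\rangle\le\mathcal D_R(u,y)-\mathcal D_R(u,x^+)-\mathcal D_R(x^+,y).$$

*Proof.* The right side equals $\langle\nabla R(x^+)-\nabla R(y),u-x^+\rangle$. So the claim is the optimality condition for $x^+$. ∎

**Lemma E.2** (see Cohen et al., 2021). If $f$ and $h-f$ are convex and $F(x)\in\partial f(x)$ for all $x\in\mathcal X$, then **(B1)** holds.

*Proof.* Let $B(x,y)=f(x)-f(y)-\langle F(y),x-y\rangle$. Then $0\le B\le\mathcal D_f\le\mathcal D_h$, and
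$$\langle F(x)-F(y),x-z\rangle=B(x,y)+B(z,x)-B(z,y).\qquad∎$$

**Lemma E.3.** Let $\mathrm{smax}_\gamma(a)=\mathbb E\max_i(a_i+U_i)$, where the $U_i$ are independent and uniform on $[0,\gamma/2]$.

1. The function is convex and nondecreasing, and it lies between $\max_ia_i$ and $\max_ia_i+\gamma/2$. Its gradient is Lipschitz and is a probability vector.
2. An argument that lies at least $\gamma$ below another can be deleted without changing the function near that point.
3. Suppose the arguments are affine functions, each varying by at most $2$ on $\mathcal X$. Then the composition $g$ satisfies $|g(z)-g(x)|\le2$ and $\mathcal D_g(z,x)\le4$ on $\mathcal X$.

*Proof.* Convexity, monotonicity and the two bounds are inherited from the maximum. The $i$-th partial derivative is the probability that index $i$ attains the maximum. It is Lipschitz because the $U_i$ have bounded densities. An argument as in (2) never attains the maximum near that point. For (3), $\nabla g$ is a convex combination of the gradients of the arguments. So $|\langle\nabla g(y),z-x\rangle|\le2$ for all $x,y,z\in\mathcal X$, and both bounds follow. ∎
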